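\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{definition}{\sc Definition}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{corollary}{\sc Corollary}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\ob}{\overline{\omega}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ls}{\ell_\star}
\newcommand{\bs}{\beta_\star}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Proof}{\par\noindent\textsc{Proof-} }
\newcommand{\Fin}{\hfill$\Box$\medskip}

\title{Inverse problems for linear parabolic equations:\\ the optimal exponential weight for generic potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

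\begin{document}
\maketitle

\begin{abstract}
A solution of $y_t-\nabla\cdot(c(x)\nabla y)+d(x,t)y=f$ in $\Om\times(0,T)$, with Dirichlet conditions and unknown initial datum, can be recovered from its values on $\om\times(0,T)$ with Lipschitz stability, in a norm weighted by $e^{-\beta(x)/t}$. We determine the threshold for $\beta$ in every dimension. We assume that $\Om$ and the symmetric matrix $c$ are smooth, and that $\partial\om\cap\Om$ is regular and stays away from $\partial\Om$. The threshold is $\bs=\ls^2/4$, where $\ls$ is the unique viscosity solution of an explicit degenerate elliptic boundary value problem. Stability holds with $\bs+\eps$ for every $\eps>0$ and every bounded potential $d$. For a Baire generic smooth $d$, it fails as soon as a continuous $\beta\ge0$ is smaller than $\bs$ at one point.

As an application, we show that the exponential rate of the small time observability cost can depend on the potential. For the Laplacian in dimension at least two, with an unobserved plate of thickness $2$ and large radius, this rate is at most $3/4$ if $d=0$ and exceeds $1.2$ for generic smooth potentials, however small.
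\end{abstract}

\section{Introduction - Weighted stability in parabolic inverse problems}

Throughout, $\Om$ is a bounded connected open subset of $\R^N$, $N\ge1$, with $C^\infty$ boundary. We fix $T>0$ and put $Q_T:=\Om\times(0,T)$, $\Sigma_T:=\partial\Om\times(0,T)$. The state $y$ solves
\begin{equation}\label{heat}
\left\{\begin{array}{ll}
Ly:=y_t-\nabla\cdot(c(x)\nabla y)+d(x,t)y=f&\text{in }Q_T,\\
y=0&\text{on }\Sigma_T,\\
y(\cdot,0)=y_0&\text{in }\Om.
\end{array}\right.
\end{equation}
The matrix $c\in C^\infty(\Ob)$ is real, symmetric and positive definite. The functions $d\in L^\infty(Q_T)$, $f\in L^2(Q_T)$ and $y_0\in L^2(\Om)$ are real.

The datum $y_0$ is unknown, and $y$ is measured on $q_T:=\om\times(0,T)$, where $\om\subset\Om$ is open, nonempty and not dense. We always assume that
\begin{equation}\label{H}\tag{$H$}
\Lambda:=\partial\om\cap\Om\ \text{ is compact, and each of its points lies on the boundary of a ball contained in }\om .
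\end{equation}
This covers $C^2$ sets $\om\Subset\Om$, as well as complements of compact convex subsets of $\Om$. Under \eqref{H}, the set $\ob\setminus\Lambda$ is relatively open in $\Ob$ and its intersection with $\Om$ is $\om$.

M\"unch and Souza \cite{MS} reconstruct $y$ from a noisy measurement $y_{obs}\in L^2(q_T)$ without regularization and without any bound on $y_0$. We recall their setting, with $f=0$ and unit weights. Let $\mathcal Y$ be the completion of $\mathcal Y_0:=\{y\in C^2(\overline Q_T):y=0\text{ on }\Sigma_T\}$ for the norm $(\|y\|_{L^2(q_T)}^2+\|Ly\|^2_{L^2(Q_T)})^{1/2}$. It contains every solution of \eqref{heat}, as one sees by approximating $y_0$ and $f-dy$ by test functions. The reconstruction is the unique solution of
\begin{equation}\label{P}\tag{$P$}
\text{minimize }\ \|y-y_{obs}\|_{L^2(q_T)}\ \text{ over }\ \mathcal W:=\{y\in\mathcal Y:Ly=0\},
\end{equation}
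and it is computed through a mixed formulation. Since $\mathcal Y$ is an abstract space, what is recovered outside $q_T$ depends on an inequality of the form
\begin{equation}\label{S}\tag{$S_\beta$}
\|e^{-\beta(x)/t}y\|_{L^2(Q_T)}\le C\|y\|_{L^2(q_T)}\quad\text{for all solutions of \eqref{heat} with }f=0 .
\end{equation}
In \cite{MS} this comes from the Carleman estimate of Fursikov and Imanuvilov \cite{FI}, where $\beta$ involves an auxiliary function and two unspecified large constants. The factor $e^{\beta(x)/t}$ bounds the amplification of measurement errors near $(x,t)$, so one would like to know the \emph{smallest} admissible $\beta$.

Earlier work on this question mostly concerns autonomous equations and constant $\beta$.
\begin{itemize}
\item Heat kernels give lower bounds in terms of the distance to $\om$; see Fern\'andez-Cara and Zuazua \cite{FCZ} and, for the related cost of fast controls, Miller \cite{Mi}. Laurent and L\'eautaud \cite{LL} showed that this distance does not give an upper bound in general.
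\item Ervedoza and Zuazua \cite{EZ} bounded $\beta$ by means of the observation time of the wave equation, when that time is finite. Their bound is sharp in dimension one and in some symmetric geometries. Dard\'e and Ervedoza \cite{DE1,DE2} proved Carleman estimates with the explicit exponent $(R^2-|x|^2)/4$ on intervals and balls observed from the boundary.
\end{itemize}
To our knowledge, no formula for the best exponent was available in a general geometry.

We solve the problem for the class of all bounded potentials, which is the class used in \cite{MS}. When $c=I$, the answer is $\bs=\ls^2/4$, where $\ls$ vanishes on $\ob$ and is the positive viscosity solution of
\[
\lambda_{\max}\Big(\nabla^2\ell+\frac{\nabla\ell\otimes\nabla\ell}{\ell}\Big)+\frac{\nabla^2\ell\,\nabla\ell\cdot\nabla\ell}{1+|\nabla\ell|^2}+\frac{1+|\nabla\ell|^2}{\ell}=0\quad\text{in }\Om\setminus\ob,
\]
with a Neumann condition on $\partial\Om\setminus\ob$. Here $\lambda_{\max}$ is the largest eigenvalue. Let $\beta\ge0$ be continuous on $\Ob$. If $\beta>\bs$ everywhere, then \eqref{S} holds for every bounded $d$ (Theorem \ref{th:up}). If $\beta<\bs$ somewhere, then \eqref{S} fails for every $d$ in a fixed dense $G_\delta$ subset of $C^\infty(\overline Q_T)$ (Theorem \ref{th:low}). The second statement cannot be extended to all potentials: $d=0$ can be exceptional (Proposition \ref{prop:plate}).

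The equation is the borderline case of H\"ormander's pseudoconvexity condition \cite{Ho1} for the weight $e^{-\ell^2/4t}$. It is classical that one sign in this condition gives a local Carleman estimate and the other gives localized approximate solutions. We use a comparison principle to show that these two local facts lead to the same global threshold. Viscosity solutions have long been used for exponential asymptotics in well-posed problems, see \cite{EI}. Adding approximate solutions and placing the error in a potential is the method of \cite{Ho2,AB,Me}, used for observability in \cite{DZZ}. Those potentials are complex or matrix valued; see \cite{KX} for a recent real elliptic example. We obtain real potentials by choosing random coefficients and damping the error away from the nodal set.

Section \ref{sec:up} introduces $\ls$ and proves stability. Section \ref{sec:low} proves optimality and deduces the generic blow-up rate of the solution of \eqref{P}. Section \ref{sec:ex} contains explicit examples, and Section \ref{sec:conc} lists what remains open. The boundary value problem for $\ls$ is solved in the Appendix.

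\section{Recovering the solution from a partial observation: a sufficient weight}\label{sec:up}

\subsection{A boundary value problem for the weight}

We write $\Delta_c:=\nabla\cdot(c\nabla)$ and $\partial_\nu:=c\,\mathbf n\cdot\nabla$, where $\mathbf n$ is the outer unit normal. Let $\Gamma_{ij}^k$ be the Christoffel symbols of the metric $c^{-1}$. The gradient and the Hessian for this metric, in an orthonormal frame, are
\[
D\phi:=c^{1/2}\nabla\phi,\qquad D^2\phi:=c^{1/2}\Big(\partial_{ij}\phi-\sum_k\Gamma^k_{ij}\partial_k\phi\Big)_{i,j}c^{1/2}.
\]
For $r>0$, $q\in\R^N$ and a symmetric matrix $X$, we set
\[
\F(r,q,X):=\max_{|e|=1}\Big\{Xe\cdot e+\frac{Xq\cdot q}{1+|q|^2}+\frac{1+|q|^2+(q\cdot e)^2}{r}\Big\},\qquad\F[\phi]:=\F(\phi,D\phi,D^2\phi).
\]
The function $\F$ is decreasing in $r$ and nondecreasing in $X$. Let $\phi>0$ and put
\begin{equation}\label{not}
\beta:=\phi^2/4,\qquad p:=D\beta,\qquad E:=\beta+|p|^2 .
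\end{equation}
From $p=\phi D\phi/2$ and $D^2\beta=(\phi D^2\phi+D\phi\otimes D\phi)/2$ we get
\begin{equation}\label{G}
G:=D^2\beta\,p\cdot p+E\,\lambda_{\max}(D^2\beta)+|p|^2+\frac\beta2=\frac{\phi^3(1+|D\phi|^2)}{8}\,\F[\phi].
\end{equation}

Let $O:=\Ob\setminus\ob$. We consider the problem
\begin{equation}\label{bvp}
\F[\ell]=0\ \text{ in }O\cap\Om,\qquad\partial_\nu\ell=0\ \text{ on }O\cap\partial\Om,\qquad\ell>0\ \text{ in }O,\qquad\ell=0\ \text{ on }\ob .
\end{equation}
A smooth $\phi$ \emph{touches $u$ from above} at $x_0$ if $\phi(x_0)=u(x_0)$ and $\phi\ge u$ near $x_0$ in $\Ob$. Touching from below is defined in the same way.

\begin{definition}
A subsolution is an upper semicontinuous $u:\Ob\to[0,\infty)$ such that, whenever $\phi$ touches $u$ from above at a point $x_0\in\Ob$ with $u(x_0)>0$,
\[
\F[\phi](x_0)\ge0,\qquad\text{or}\qquad x_0\in\partial\Om\ \text{ and }\ \partial_\nu\phi(x_0)\le0 .
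\]
A supersolution is a lower semicontinuous $v:\Ob\to[0,\infty)$, positive in $O$, such that, whenever $\phi$ touches $v$ from below at a point $x_0\in O$,
\[
\F[\phi](x_0)\le0,\qquad\text{or}\qquad x_0\in\partial\Om\ \text{ and }\ \partial_\nu\phi(x_0)\ge0 .
\]
A solution of \eqref{bvp} is a function that has both properties and vanishes on $\ob$.
\end{definition}

We also need piecewise smooth strict subsolutions.

\begin{definition}\label{def:prof}
A positive $\ell\in C(\Ob)$ is a profile if there are finitely many compact sets $K_i$ whose union is $\Ob$, and functions $\phi_i\in C^\infty(\Ob)$, such that
\[
\phi_i=\ell\text{ on }K_i,\quad\phi_i\le\ell\text{ near }K_i,\quad\F[\phi_i]>0\text{ on }K_i,\quad\partial_\nu\phi_i<0\text{ on }K_i\cap\partial\Om .
\]
\end{definition}

A profile is a continuous selection of finitely many smooth functions, so it is Lipschitz. The next result is proved in the Appendix.

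\begin{theorem}\label{th:bvp}
\begin{enumerate}
\item[(i)] Let $\kappa\ge0$. If $u$ is a subsolution with $u\le\kappa$ on $\ob\setminus\Lambda$ and $v$ is a supersolution, then $u\le v+\kappa$ in $\Ob$.
\item[(ii)] Problem \eqref{bvp} has a unique solution $\ls\in C(\Ob)$.
\item[(iii)] For all $\kappa>0$, $x_0\in\Ob$ and $b<\ls(x_0)$, there is a profile $\ell$ with $\ell\le\kappa$ on $\ob$ and $\ell(x_0)>b$.
\end{enumerate}
\end{theorem}

We define $\bs:=\ls^2/4$. This function depends only on $\Om$, $\om$ and $c$.

\subsection{The stability estimate}

\begin{theorem}\label{th:up}
For all $M,\eps>0$ there is $C>0$ such that, if $\|d\|_{L^\infty(Q_T)}\le M$ and $y\in\mathcal Y_0$,
\begin{equation}\label{main}
\|e^{-(\bs+\eps)/t}y\|_{L^2(Q_T)}+\|e^{-(\bs+\eps)/t}\nabla y\|_{L^2(Q_T)}\le C\big(\|y\|_{L^2(q_T)}+\|e^{-\bs/t}Ly\|_{L^2(Q_T)}\big).
\end{equation}
The estimate extends to $\mathcal Y$ by density. In particular, \eqref{S} holds for every bounded $d$ and every $\beta\in C(\Ob)$ with $\beta>\bs$ on $\Ob$.
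\end{theorem}

The function $\ls$ need not be $C^2$, so we do not conjugate $L$ with its weight. We use instead a local estimate for smooth weights, proved by the usual multiplier computation.

\begin{lemma}\label{lem:carl}
Let $K\subset\Ob$ be compact and let $\phi\in C^\infty(\Ob)$ satisfy $\phi>0$ and $\F[\phi]<0$ on $K$, and $\partial_\nu\phi\ge0$ on $K\cap\partial\Om$. Put $\beta=\phi^2/4$. For every $M$ there are $t_0\in(0,T)$ and $C$ such that
\[
\iint_{Q_T}e^{-2\beta/t}(y^2+|\nabla y|^2)\le C\iint_{Q_T}e^{-2\beta/t}|Ly|^2
\]
whenever $\|d\|_{L^\infty}\le M$ and $y\in\mathcal Y_0$ is supported in $K\times[0,t_0)$.
\end{lemma}

\Proof We use the notation \eqref{not}. By \eqref{G}, there is a smooth function $\mu$ such that
\begin{equation}\label{mu}
\mu>\lambda_{\max}(D^2\beta)\quad\text{and}\quad G_\mu:=D^2\beta\,p\cdot p+\mu E+|p|^2+\beta/2<0\quad\text{on }K.
\end{equation}
Put $w:=e^{-\beta/t}y$, $\mu_1:=2\mu-\Delta_c\beta$ and
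\[
A_1w:=-\Delta_cw-t^{-2}Ew,\qquad A_2w:=w_t-2t^{-1}p\cdot Dw+t^{-1}\mu_1w .
\]
Then $A_1w+A_2w=e^{-\beta/t}Ly+(2\mu t^{-1}-d)w$. We integrate by parts, using $w=0$ on $\Sigma_T$ and the identity $Dw\cdot D(p\cdot Dw)=D^2\beta\,Dw\cdot Dw+\frac12p\cdot D|Dw|^2$. This gives
\begin{align*}
\iint A_1w\;w_t&=-\iint t^{-3}Ew^2,\\
\iint A_1w\,(-2t^{-1}p\cdot Dw)&=\iint t^{-1}\big(\Delta_c\beta\,|Dw|^2-2D^2\beta\,Dw\cdot Dw\big)+\int_{\Sigma_T}t^{-1}\partial_\nu\beta\,|Dw|^2\\
&\qquad-\iint t^{-3}(p\cdot DE+E\Delta_c\beta)w^2,\\
\iint A_1w\;t^{-1}\mu_1w&=\iint t^{-1}\mu_1|Dw|^2-t^{-3}\mu_1Ew^2-\tfrac12t^{-1}(\Delta_c\mu_1)w^2 .
\end{align*}
The boundary term is nonnegative, and $p\cdot DE=|p|^2+2D^2\beta\,p\cdot p$. Hence
\[
\iint A_1w\,A_2w\ge\iint2t^{-1}(\mu I-D^2\beta)Dw\cdot Dw-2t^{-3}G_\mu w^2-Ct^{-1}w^2 .
\]
By \eqref{mu} and $2A_1wA_2w\le(A_1w+A_2w)^2$, we obtain
\[
\iint t^{-1}|\nabla w|^2+t^{-3}w^2\le C\iint e^{-2\beta/t}|Ly|^2+C\iint t^{-2}w^2 .
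\]
The last term is absorbed if $t_0$ is small. We conclude with $e^{-\beta/t}\nabla y=\nabla w+t^{-1}w\nabla\beta$.\Fin

\noindent\textsc{Proof of Theorem \ref{th:up}-} Let $\mathcal N(y)$ be the sum of the two norms on the right of \eqref{main}. All constants below are uniform for $y\in\mathcal Y_0$ and $\|d\|_{L^\infty}\le M$.

The global Carleman estimate of \cite{FI}, combined with the energy estimate on $(T/2,T)$, gives the following: for every $b_1>0$ there are $b_2$ and $C$ such that
\begin{equation}\label{FI}
\iint_{Q_T}e^{-2b_2/t}(y^2+|\nabla y|^2)\le C\Big(\iint_{q_T}y^2+\iint_{Q_T}e^{-2b_1/t}|Ly|^2\Big).
\end{equation}
We take $b_1=\max\bs$, so that the right side is at most $C\mathcal N(y)^2$.

For $x_0\in\Ob$, let $U(x_0)$ be the infimum of the numbers $b>\ls(x_0)$ for which there are a neighborhood $V$ of $x_0$ in $\Ob$ and a constant $C$ with
\[
\iint_{V\times(0,T)}e^{-b^2/2t}(y^2+|\nabla y|^2)\le C\mathcal N(y)^2 .
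\]
The function $U$ is upper semicontinuous, $U\ge\ls$, and $U$ is bounded by \eqref{FI}. Caccioppoli's inequality gives $U=0$ on $\ob\setminus\Lambda$. If $K\subset\Ob$ is compact and $\phi$ is continuous, a finite covering shows that
\begin{equation}\label{cover}
\phi>U\text{ on }K\quad\Longrightarrow\quad\iint_{K\times(0,T)}e^{-\phi^2/2t}(y^2+|\nabla y|^2)\le C\mathcal N(y)^2 .
\end{equation}

We claim that $U$ is a subsolution. Otherwise some $\phi$ touches $U$ from above at a point $x_0$ with $U(x_0)>0$ and $\F[\phi](x_0)<0$, and with $\partial_\nu\phi(x_0)>0$ if $x_0\in\partial\Om$. Since $\ls\le U$ and $\ls$ is a subsolution, we must have $U(x_0)>\ls(x_0)$. Add $|x-x_0|^4$ to $\phi$ and write $B_r:=B(x_0,r)$. For small $r$ and then small $\delta>0$, the function $\phi-\delta$ has three properties:
\begin{itemize}
\item it satisfies the assumptions of Lemma \ref{lem:carl} on $K:=\overline B_{2r}\cap\Ob$;
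\item it exceeds $\ls$ on $K$;
\item it exceeds $U$ on $K\setminus B_r$.
\end{itemize}
Apply the lemma to $\chi(x)\theta(t)y$, where $\chi\in C_c^\infty(B_{2r})$ equals $1$ on $B_r$ and $\theta\in C_c^\infty([0,t_0))$ equals $1$ on $[0,t_0/2]$. The term containing $Ly$ is bounded by $C\mathcal N(y)^2$, by the second property. So are the terms containing derivatives of $\chi$, by the third property and \eqref{cover}. All integrals over $t\ge t_0/2$ are controlled by \eqref{FI}. Thus the estimate in \eqref{cover} holds on $\overline B_r\cap\Ob$ with the function $\phi-\delta$. This gives $U(x_0)\le\phi(x_0)-\delta$, a contradiction.

Theorem \ref{th:bvp}(i) now yields $U\le\ls$. We conclude by \eqref{cover} with $K=\Ob$ and $\phi=(\ls^2+4\eps)^{1/2}$.\Fin

\section{Recovering the solution from a partial observation: optimality of the weight}\label{sec:low}

\begin{theorem}\label{th:low}
There is a dense $G_\delta$ subset $\mathcal D$ of the Fr\'echet space $C^\infty(\overline Q_T;\R)$ with the following property. If $d\in\mathcal D$ and \eqref{S} holds for a nonnegative $\beta\in C(\Ob)$, then $\beta\ge\bs$ on $\Ob$.
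\end{theorem}

We shall show that every profile describes the size of an exact solution on a short time interval, after a small change of the potential. In Sections \ref{sec:pack} and \ref{sec:exact} we fix a profile $\ell$, a real $d_0\in C^\infty(\overline Q_T)$ and numbers $s_0,S>0$. For small $h>0$ we set $t=hs$, $z=(x,s)$ and
\[
Z:=\Ob\times[0,S],\qquad\psi(x,s):=\frac{\ell(x)^2}{4(s+s_0)},\qquad P:=h^{-1}\partial_s-\Delta_c+d_0(x,hs).
\]
Derivatives $\partial^\alpha$ are taken in $z$, and constants do not depend on $h$.

\subsection{Wave packets below a profile}\label{sec:pack}

\begin{lemma}\label{lem:pack}
Let $n\in\mathbb N$. For small $h$ and every $\bar z\in Z$, there is $u\in C^\infty(Z;\mathbb C)$, vanishing on $\partial\Om\times[0,S]$, such that
\begin{gather}
|\partial^\alpha u|\le C_{\alpha}h^{-|\alpha|}e^{\psi/h},\qquad|\partial^\alpha Pu|\le C_{\alpha}h^{n-|\alpha|}e^{\psi/h}\qquad\text{in }Z,\text{ for all }\alpha,\label{p1}\\
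|u(z)|\ge C^{-1}\dist(x,\partial\Om)\,e^{\psi(z)/h}\qquad\text{if }z\in Z,\ |z-\bar z|\le h.\label{p2}
\end{gather}
The constants may depend on $n$, but not on $\bar z$.
\end{lemma}

\Proof Write $\bar z=(\bar x,\bar s)$ and choose $i$ with $\bar x\in K_i$ in Definition \ref{def:prof}. Extend $c$, $d_0$ and $\phi_i$ smoothly beyond $\Ob$. The function $\psi_0:=\phi_i^2/(4(s+s_0))$ satisfies $\psi_0\le\psi$ near $\bar z$ in $Z$, with equality at $\bar z$. There are finitely many $K_i$ and they are compact, so all neighborhoods and constants below can be chosen uniformly in $\bar z$. We put $\sigma:=s-\bar s$, $\tau:=\bar s+s_0$ and $n':=2n+4$.

\smallskip\noindent\textbf{a) The phase.} We use normal coordinates for the metric $c^{-1}$ centered at $\bar x$, in which $D$ and $D^2$ at $\bar x$ are the usual derivatives. Let $\beta,p,E,G$ be the values at $\bar x$ of the quantities \eqref{not}--\eqref{G} for $\phi_i$, and let $H:=D^2\beta(\bar x)$. Both $E$ and $G$ have positive lower bounds. Let $e$ be a unit eigenvector of $H$ for its largest eigenvalue, and set
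\[
\xi:=\tau^{-1}\sqrt E\,e,\qquad\zeta:=\tau^{-1}p+\mathrm i\xi .
\]
The dot product is extended bilinearly to $\mathbb C^N$. Let $B$ be a complex symmetric matrix, chosen below. Solving recursively for the coefficients of the powers of $\sigma$, we find a polynomial $\Phi$ in $\sigma$, with smooth coefficients in $x$, such that
\begin{equation}\label{eik}
\Phi|_{\sigma=0}=\psi(\bar z)+\zeta\cdot x+\tfrac12Bx\cdot x,\qquad\Phi_s-D\Phi\cdot D\Phi=O(\sigma^{n'}).
\end{equation}
Its Taylor expansion at $\bar z$ is
\[
\Phi=\psi(\bar z)+\zeta\cdot x+\sigma\,\zeta\cdot\zeta+\tfrac12B(x+2\sigma\zeta)\cdot(x+2\sigma\zeta)+O(|z-\bar z|^3).
\]
Since $\re(\zeta\cdot\zeta)=-\beta/\tau^2$, the functions $\re\Phi$ and $\psi_0$ agree to first order at $\bar z$. In the variables $X:=x+2\sigma p/\tau$ and $\sigma$, the Hessian form of $\psi_0$ at $\bar z$ is
\[
\tau^{-1}HX\cdot X+2\sigma\,\mathbf m\cdot X+\tau^{-3}(4Hp\cdot p+4|p|^2+2\beta)\sigma^2
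\]
for some real vector $\mathbf m$. If $B=B_1+\mathrm iB_2$, the Hessian form of $\re\Phi$ is
\[
B_1X\cdot X-4\sigma B_2\xi\cdot X-4\sigma^2B_1\xi\cdot\xi .
\]
We take $B_1=\tau^{-1}H-\eps I$. As $|\xi|$ is bounded below, there is a bounded real symmetric $B_2$ with $2B_2\xi=-\mathbf m$. The difference of the two forms is then
\[
\eps|X|^2+4(\tau^{-3}G-\eps|\xi|^2)\sigma^2,
\]
which is positive definite for a small fixed $\eps>0$. Hence there is $c_1>0$ such that
\begin{equation}\label{below}
\re\Phi\le\psi-c_1|z-\bar z|^2\quad\text{near }\bar z\text{ in }Z .
\end{equation}

\noindent\textbf{b) The amplitude.} In the same way, we find a polynomial $a$ in $\sigma$, bounded in $C^\infty$ uniformly in $h$, with $a|_{\sigma=0}=1$ and
\[
a_s-2D\Phi\cdot Da-(\Delta_c\Phi)a-h\Delta_ca+h\,d_0(x,hs)a=O(\sigma^{n'}).
\]
Then $P(ae^{\Phi/h})$ is the product of $h^{-2}\sigma^{n'}e^{\Phi/h}$ and a function bounded in $C^\infty$. By \eqref{below}, each factor $\sigma$ contributes $h^{1/2}$, so $ae^{\Phi/h}$ satisfies \eqref{p1} near $\bar z$. Moreover $|ae^{\Phi/h}|\ge C^{-1}e^{\psi/h}$ for $|z-\bar z|\le h$, because $\psi$ is Lipschitz.

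Fix a small $r>0$ and a cutoff supported in $B(\bar z,r)$ and equal to $1$ on $B(\bar z,r/2)$. By \eqref{below}, multiplication by this cutoff creates errors that are exponentially small relative to $e^{\psi/h}$. This proves the lemma when $\dist(\bar x,\partial\Om)\ge r$.

\smallskip\noindent\textbf{c) The boundary layer.} Assume $\dist(\bar x,\partial\Om)<r$. Let $(x',\varrho)$ be boundary normal coordinates for the metric $c^{-1}$, with $\varrho>0$ in $\Om$. In these coordinates, $\Delta_c$ is $\partial_\varrho^2+\sum g^{jk}(x',\varrho)\partial_{x'_j}\partial_{x'_k}$ plus first order terms. If $r$ is small, $\bar x$ is close to $K_i\cap\partial\Om$, where $\partial_\nu\phi_i<0$. Hence $\partial_\varrho\re\Phi\ge c_2>0$ on a coordinate box that contains the part of $Z$ where the cutoff is nonzero. Set
\[
\gamma:=\partial_\varrho\Phi|_{\varrho=0},\qquad\widetilde\Phi:=\Phi|_{\varrho=0}-\gamma\varrho,\qquad Y:=\varrho/h .
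\]
Then $\re\gamma\ge c_2$ and
\begin{equation}\label{refl}
|e^{\widetilde\Phi/h}|\le e^{-2c_2Y}|e^{\Phi/h}| .
\end{equation}
Expand the coefficients of $P$ in powers of $\varrho=hY$. Acting on functions of $(x',s,Y)$, we get the Taylor expansion
\[
h^2e^{-\widetilde\Phi/h}Pe^{\widetilde\Phi/h}\sim-\partial_Y^2+2\gamma\partial_Y+R+\sum_{j\ge1}h^j\mathcal L_j .
\]
Here $R=O(\sigma^{n'})$ is the boundary value of the error in \eqref{eik}. Each $\mathcal L_j$ preserves the class of polynomials in $Y$ with smooth coefficients in $(x',s)$, with bounds uniform in $h$.

Since $\gamma\ne0$, the operator $-\partial_Y^2+2\gamma\partial_Y$ maps the polynomials that vanish at $Y=0$ bijectively onto all polynomials. We may therefore define $b_0:=a|_{\varrho=0}$, and polynomials $b_j$, $j\ge1$, by
\[
(-\partial_Y^2+2\gamma\partial_Y)b_j=-\sum_{k=1}^j\mathcal L_kb_{j-k},\qquad b_j|_{Y=0}=0 .
\]
For $b:=\sum_{j\le n'}h^jb_j$ we obtain
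\[
h^2P(be^{\widetilde\Phi/h})=\big(Rb+O(h^{n'}(1+Y)^C)\big)e^{\widetilde\Phi/h},
\]
and each derivative costs at most $h^{-1}$. Powers of $Y$ are absorbed by \eqref{refl}. Thus $ae^{\Phi/h}-be^{\widetilde\Phi/h}$ vanishes on the boundary and, after multiplication by the cutoff, satisfies \eqref{p1}.

Finally, $|b-a|\le ChY(1+Y)^C$, and $|a|\ge1/2$ for $|z-\bar z|\le h$. So $|b|\le e^{c_2Y}|a|$ there when $h$ is small. By \eqref{refl},
\[
|ae^{\Phi/h}-be^{\widetilde\Phi/h}|\ge(1-e^{-c_2Y})|ae^{\Phi/h}|,
\]
and \eqref{p2} follows.\Fin

\subsection{From wave packets to exact real solutions}\label{sec:exact}

\begin{proposition}\label{prop:exact}
Let $k\in\mathbb N$ and $m:=2N+6$. For small $h$, there are a real $d_h\in C_c^\infty(\Om\times(0,hS))$ and a real solution $y_h$ of \eqref{heat}, with $f=0$ and $d=d_0+d_h$, with the following properties. One has $\|d_h\|_{C^k(\overline Q_T)}\to0$ as $h\to0$, and the function $w_h(x,s):=e^{-\psi(x,s)/h}y_h(x,hs)$ satisfies
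\begin{equation}\label{wh}
\sup_{0\le s\le S}\|w_h(\cdot,s)\|_{L^2(\Om)}\le Ch^{-N-1},\qquad\big|\{z\in Z:|w_h(z)|<h^m\}\big|\le Ch^{N+3}.
\end{equation}
\end{proposition}

\Proof The integer $n$ of Lemma \ref{lem:pack} will be fixed at the end. Multiplicative constants may depend on $n$, but the exponents $m_\alpha$ and $m'$ below do not.

\smallskip\noindent\textbf{a) A random sum.} Choose $O(h^{-N-1})$ points $z_j\in Z$ such that every point of $Z$ is within distance $h$ of one of them. Let $u_j$ be the corresponding packets, and let $\theta_j$ be independent and uniformly distributed in the unit disc of $\mathbb C$. The sum $u:=\re\sum_j\theta_ju_j$ satisfies
\begin{equation}\label{sum}
|\partial^\alpha u|\le C_\alpha h^{-N-1-|\alpha|}e^{\psi/h},\qquad|\partial^\alpha Pu|\le C_\alpha h^{n-N-1-|\alpha|}e^{\psi/h}.
\end{equation}
Define
\[
\mathcal G:=\{z\in Z:\ \dist(z,\partial Z)\ge h^{N+3},\ |u(z)|\ge2h^me^{\psi(z)/h}\}.
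\]
Let $z\in Z$ with $\dist(z,\partial Z)\ge h^{N+3}$. By \eqref{p2}, $|u_j(z)|\ge C^{-1}h^{N+3}e^{\psi(z)/h}$ for some $j$. The random variable $\re(\theta_ju_j(z))$ has density at most $1/|u_j(z)|$. By independence, the probability that $z\notin\mathcal G$ is at most $Ch^{m-N-3}=Ch^{N+3}$. By Fubini's theorem, we can fix the $\theta_j$ so that
\begin{equation}\label{bad}
|Z\setminus\mathcal G|\le Ch^{N+3}.
\end{equation}

Put $\delta:=h^{m+N+3}$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $\mathcal G$, supported in the $\delta$-neighborhood of $\mathcal G$, and such that $|\partial^\alpha\chi|\le C_\alpha\delta^{-|\alpha|}$. The gradient of $e^{-\psi/h}u$ is $O(h^{-N-2})$. Hence, for small $h$,
\begin{equation}\label{lowu}
|u|\ge\tfrac32h^me^{\psi/h}\quad\text{and}\quad\dist(\cdot,\partial Z)\ge\tfrac12h^{N+3}\quad\text{on }\operatorname{supp}\chi .
\end{equation}

\noindent\textbf{b) A damped correction.} Let $\Theta:=2+\||D\psi|^2-\psi_s\|_{L^\infty(Z)}$, and let $v$ solve
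\[
Pv+\Theta h^{-2}\chi v=-Pu,\qquad v=0\text{ on }\partial\Om\times(0,S),\qquad v(\cdot,0)=0 .
\]
Put $w:=e^{-\psi/h}v$ and test the equation with $e^{-2\psi/h}v$:
\[
\frac1{2h}\frac{d}{ds}\int_\Om w^2+\int_\Om|Dw|^2+h^{-2}\int_\Om\big(\psi_s-|D\psi|^2+h^2d_0+\Theta\chi\big)w^2=-\int_\Om e^{-\psi/h}Pu\;w .
\]
For small $h$, the expression in parentheses is at least $1-\Theta\,1_{Z\setminus\mathcal G}$. Let
\[
\mathcal E:=\sup_s\|w(\cdot,s)\|_{L^2(\Om)}^2+\|\nabla w\|^2_{L^2(Z)} .
\]
The parabolic Sobolev inequality $\|w\|^2_{L^{2+4/N}(Z)}\le C\mathcal E$ and H\"older's inequality give
\[
\mathcal E\le Ch^{-2}|Z\setminus\mathcal G|^{2/(N+2)}\mathcal E+Ch^{n-N-1}\mathcal E^{1/2}.
\]
By \eqref{bad}, the coefficient of $\mathcal E$ on the right is $O(h^{2/(N+2)})$. Therefore $\mathcal E^{1/2}\le Ch^{n-N-1}$.

Around a point of $\operatorname{supp}\chi$, rescale $x$ by $\delta$ and $s$ by $h\delta^2$. The equation of $v$ becomes uniformly parabolic on a unit cylinder, with coefficients bounded in $C^\infty$, and $\psi/h$ has bounded oscillation on this cylinder. Interior estimates and \eqref{sum} yield
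\begin{equation}\label{vsmall}
|\partial^\alpha v|\le C_\alpha h^{n-m_\alpha}e^{\psi/h}\quad\text{on }\operatorname{supp}\chi,
\end{equation}
where $m_\alpha$ depends only on $\alpha$ and $N$.

\smallskip\noindent\textbf{c) The potential.} If $n$ is large, \eqref{lowu} and \eqref{vsmall} give $|u+v|\ge h^me^{\psi/h}$ on $\operatorname{supp}\chi$. We set
\[
d_h(x,hs):=\Theta h^{-2}\frac{\chi v}{u+v}\ \text{ on }\operatorname{supp}\chi,\qquad d_h:=0\ \text{ elsewhere}.
\]
This function is smooth, and $(P+d_h)(u+v)=0$. By \eqref{sum} and \eqref{vsmall}, $\|d_h\|_{C^k(\overline Q_T)}\le Ch^{n-m'}$, where $m'$ depends only on $k$ and $N$. We fix a large $n>m'$. We put $y_h(x,hs):=(u+v)(x,s)$ and continue this solution up to $t=T$. The bounds \eqref{wh} follow from \eqref{sum}, \eqref{bad} and the estimate of $\mathcal E$.\Fin

\subsection{Generic potentials and the least-squares reconstruction}

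\noindent\textsc{Proof of Theorem \ref{th:low}-} Let $\mathcal B$ be the countable set of pairs $(B,b)$, where $B\subset\Om$ is a ball with rational center $x_0$ and rational radius, and $b$ is rational with $0<b<\bs(x_0)$. For $(B,b)\in\mathcal B$ and $j\in\mathbb N$, let $\mathcal A_{B,b,j}$ be the set of real $d\in C^\infty(\overline Q_T)$ such that
\begin{equation}\label{loc}
\|e^{-b/t}y\|_{L^2(B\times(0,T))}\le j\,\|y\|_{L^2(q_T)}\quad\text{for all solutions of \eqref{heat} with }f=0 .
\end{equation}
This set is closed, since solutions depend continuously on $d$. We show that its interior is empty.

Choose $\eps,s_0>0$ with $\bs(x_0)/(1+s_0)>b+2\eps$, and then $\kappa>0$ with $\kappa^2\le4s_0\eps$. By Theorem \ref{th:bvp}(iii), there is a profile $\ell$ with $\ell\le\kappa$ on $\ob$ and $\ell(x_0)^2>4(1+s_0)(b+2\eps)$. Choose $S\ge2$ with $\max\ell^2\le4S\eps$. Then
\[
\psi\le\eps\ \text{ on }(\om\times[0,S])\cup(\Om\times\{S\}),\qquad\psi(x,s)-b/s>2\eps\ \text{ near }(x_0,1).
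\]
Given $d_0$ and $k$, take $d_h$ and $y_h$ from Proposition \ref{prop:exact}. The first bound in \eqref{wh} and the energy estimate on $(hS,T)$ give
\[
\|y_h\|_{L^2(q_T)}\le Ch^{-N-1}e^{\eps/h}.
\]
The second bound in \eqref{wh} gives
\[
\|e^{-b/t}y_h\|_{L^2(B\times(0,T))}\ge C^{-1}h^{m+1/2}e^{2\eps/h}.
\]
So $d_0+d_h\notin\mathcal A_{B,b,j}$ for small $h$. As $d_0$ and $k$ are arbitrary, $\mathcal A_{B,b,j}$ has empty interior.

By Baire's theorem, the complement $\mathcal D$ of the union of these sets is a dense $G_\delta$. If $\beta\ge0$ is continuous and $\beta<\bs$ somewhere, then $\beta<b$ on $B$ for some $(B,b)\in\mathcal B$. In that case \eqref{S} implies \eqref{loc} for some $j$, so $d\notin\mathcal D$.\Fin

Let $C_d(t)$ be the observability cost in time $t$, that is, the best constant in
\[
\|y(\cdot,t)\|_{L^2(\Om)}\le C_d(t)\|y\|_{L^2(\om\times(0,t))}\quad\text{for all solutions of \eqref{heat} with }f=0 .
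\]

\begin{corollary}\label{cor}
Let $d\in\mathcal D$.
\begin{enumerate}
\item[(i)] For every $y_{obs}$ in a dense $G_\delta$ subset of $L^2(q_T)$, the solution $y$ of \eqref{P} satisfies
\[
\limsup_{t\to0}\,t\log\|y(\cdot,t)\|_{L^2(V)}=\sup_V\bs\quad\text{for every open }V\subset\Om\text{ with }V\not\subset\ob .
\]
\item[(ii)] One has $\limsup_{t\to0}t\log C_d(t)\ge\max\bs$.
\end{enumerate}
\end{corollary}

\Proof (i) Let $b>\sup_V\bs$. Choose a smooth $\chi$ equal to $1$ on $V$, with $\bs<b$ on its support. By the energy identity and \eqref{main}, the time derivative of $e^{-2b/t}\int_\Om\chi^2y^2$ is integrable on $(0,T)$. So this quantity is bounded, which proves the inequality $\le$ for every $y_{obs}$.

The map $y_{obs}\mapsto y$ is linear and continuous from $L^2(q_T)$ to $\mathcal W$, and it sends the restriction of any solution with $f=0$ to that solution. For $(B,b)\in\mathcal B$ and $j\in\mathbb N$, consider the set of $y_{obs}$ for which $\|e^{-b/t}y\|_{L^2(B\times(0,T))}\le j$. It is convex and symmetric, and it is closed by \eqref{main} and Fatou's lemma. An interior point would give \eqref{loc} with some constant, which is impossible for $d\in\mathcal D$. Outside the union of these sets, $e^{-b/t}y\notin L^2(B\times(0,T))$ for all $(B,b)\in\mathcal B$. This proves the inequality $\ge$.

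(ii) If $C_d(t)\le e^{b/t}$ for small $t$, with $b>0$, then \eqref{S} holds with $\beta\equiv b$. Hence $b\ge\max\bs$.\Fin

\section{Explicit weights: balls, small sensors and plates}\label{sec:ex}

In this section $c=I$.

\begin{proposition}
\begin{enumerate}
\item[(i)] If $\overline B(0,R)\subset\Om$ and $\om=\Om\setminus\overline B(0,R)$, then $\bs=(R^2-|x|^2)_+/4$.
\item[(ii)] If $N\ge2$, $\om\subset B(0,r)$, $r<R$ and $\overline B(0,R)\subset\Om$, then $\ls(x)\ge R\log(R/r)-R$ for $|x|\ge R$.
\end{enumerate}
\end{proposition}

\Proof (i) The function $\ell=(R^2-|x|^2)^{1/2}$ satisfies $\ell\,\nabla^2\ell+I+\nabla\ell\otimes\nabla\ell=0$. This gives $\F[\ell]=0$ in the ball, and we conclude by uniqueness.

(ii) Let $q(\rho):=(R^2/\rho^2-1)^{1/2}$ for $r<\rho<R$, and $q:=0$ otherwise. Put $u(x):=\int_0^{|x|}q$. For $r<\rho=|x|<R$, a vector $e$ orthogonal to $x$ gives
\[
\F[u]>\frac q\rho+\frac{q^2q'}{1+q^2}=0 .
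\]
The function $u$ is $C^1$ across $|x|=R$ and constant for $|x|\ge R$. A function that touches it from above in this last region has zero gradient and $\lambda_{\max}\ge0$ at an interior point, and has $\partial_\nu\le0$ at a boundary point. So $u$ is a subsolution and $u\le\ls$. Finally, $q\ge R/\rho-1$ on $(r,R)$.\Fin

Part (i) recovers the exponent of \cite{DE1,DE2}. Part (ii) shows that the growth $\log^2(1/r)$, found in \cite{LL} for particular geometries, is a lower bound for generic potentials in every smooth domain of dimension at least two. The next example shows that the potential affects the exponential rate. We set
\[
\ell_0:=\Big(\int_0^1\theta^2e^{\theta^2/2}\,d\theta\Big)^{-1}=2.203\ldots,\qquad\ell_0^2/4=1.214\ldots
\]

\begin{proposition}\label{prop:plate}
Let $N\ge2$ and $O_R:=\{(x_1,x'):|x_1|<1,\ |x'|<R\}$. Let $\Om\supset\overline O_R$ and $\om=\Om\setminus\overline O_R$.
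\begin{enumerate}
\item[(i)] If $0<\eps<1$ and $R\ge2\ell_0^3/\eps$, then $\ell_0-2\eps\le\max\ls\le\ell_0$.
\item[(ii)] If $R$ is large enough, then
\[
\limsup_{t\to0}t\log C_0(t)\le\frac34,\qquad\text{whereas}\qquad\limsup_{t\to0}t\log C_d(t)>1.2\quad\text{for all }d\in\mathcal D .
\]
In particular, \eqref{S} with $\beta\equiv1$ holds for $d=0$ and fails for potentials arbitrarily close to $0$ in $C^\infty(\overline Q_T)$.
\end{enumerate}
\end{proposition}

\Proof (i) Define an even function $v(x_1)$, equal to $0$ for $|x_1|\ge1$, by
\[
|x_1|=\ell_0\int_0^\theta\vartheta^2e^{\vartheta^2/2}\,d\vartheta,\qquad v=\ell_0\sqrt{1-\theta^2}\,e^{\theta^2/2},\qquad0\le\theta\le1 .
\]
For $0<x_1<1$ we have $v'=-\theta/\sqrt{1-\theta^2}$ and $v''=-1/(\theta^2(1-\theta^2)v)$. Hence
\begin{equation}\label{ode}
\frac{v'^2v''}{1+v'^2}+\frac{1+v'^2}{v}=0,\qquad v''+\frac{v'^2}v<0\qquad(0<|x_1|<1).
\end{equation}
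The maximum defining $\F[v]$ is thus attained at $e=e_2$, and it equals $0$. Near $x_1=0$, the function $v$ is $C^1$ and $\ell_0-v$ is comparable to $|x_1|^{4/3}$. No smooth function touches $v$ from below at such a point. So $v$ is a supersolution, and $\ls\le v\le\ell_0$.

Let $\delta:=\eps/(2\ell_0^2)$ and $u:=(v(x_1)-\eps-\delta\sqrt{1+|x'|^2})_+$. This function vanishes outside $O_R$. Where $u>0$ and $x_1\ne0$, the choice $e=e_2$ and \eqref{ode} give
\[
\F[u]\ge-2\delta+(1+v'^2)\Big(\frac1{v-\eps}-\frac1v\Big)\ge-2\delta+\frac{\eps}{\ell_0^2}=0 .
\]
If $\phi$ touches $u$ from above at a point where $u>0$ and $x_1=0$, then $\partial_1\phi=0$ and $\nabla^2_{x'}\phi\ge-\delta I$ there. So $\F[\phi]\ge-2\delta+1/\ell_0>0$. Thus $u$ is a subsolution, and $\ls(0)\ge u(0)\ge\ell_0-2\eps$.

(ii) The lower bound follows from (i) and Corollary \ref{cor}(ii). For the upper bound we use \cite[Theorem 1.1]{DE2}, which implies the following. For $a>0$ there is $C$ such that every solution $w$ of the Dirichlet heat equation on $(-a,a)$, with datum in $H_0^1$, satisfies
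\begin{equation}\label{DE}
\|w(\cdot,t)\|_{L^2(-a,a)}\le Ce^{0.7a^2/t}\sum_\pm\|\partial_xw(\pm a,\cdot)\|_{L^2(0,t)},\qquad0<t\le1 .
\end{equation}
Take $a=1.03$, so that $0.7a^2<3/4$, and let $\Pi:=(-a,a)\times\R^{N-1}$. Let $\chi\in C_c^\infty(\Om\cap\Pi)$ equal $1$ near $\overline O_R$. Let $y$ solve \eqref{heat} with $d=0$ and $f=0$. By density we may assume $y_0\in C_c^\infty(\Om)$.

Write $\chi y=y^1+y^2$, where $y^1$ solves the heat equation in $\Pi$ with zero initial and boundary data and with source $y\Delta\chi-2\nabla\cdot(y\nabla\chi)$. The energy norm of $y^1$ on $(0,t)$ is at most $C\|y\|_{L^2(\om\times(0,t))}$. The source vanishes near $\partial\Pi$, so $H^2$ regularity near $\partial\Pi$ gives the same bound for $\|\partial_1y^1\|_{L^2(\partial\Pi\times(0,t))}$.

The function $y^2$ solves the homogeneous Dirichlet problem in $\Pi$, and $\partial_1y^2=-\partial_1y^1$ on $\partial\Pi$. Let $\widehat{y^2}(x_1,\xi,s)$ be its Fourier transform in $x'$. We apply \eqref{DE} to $e^{|\xi|^2s}\widehat{y^2}$, use $e^{|\xi|^2s}\le e^{|\xi|^2t}$ for $s\le t$, and integrate the square in $\xi$. This gives
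\[
\|\chi y(\cdot,t)\|_{L^2(\Om)}\le Ce^{3/(4t)}\|y\|_{L^2(\om\times(0,t))}.
\]
The local energy estimate bounds $\|(1-\chi)y(\cdot,t)\|_{L^2(\Om)}$ by $Ct^{-1/2}\|y\|_{L^2(\om\times(0,t))}$. Hence $C_0(t)\le Ce^{3/(4t)}$ for small $t$. The last assertion follows from this bound and Theorem \ref{th:low}.\Fin

\section{Concluding remarks and perspectives}\label{sec:conc}

Theorems \ref{th:up} and \ref{th:low} identify, on the exponential scale, the best norm in which problem \eqref{P} is Lipschitz stable for all bounded potentials. They also show that local Carleman estimates lose nothing on this scale. Any method that gives a smaller exponent has to use a property of $d$ that generic smooth potentials lack. In practice, Theorem \ref{th:bvp}(i) turns any explicit supersolution into an upper bound for $\bs$, and any explicit subsolution vanishing on $\ob$ into a lower bound.

Several questions are not settled here. We do not treat the critical exponent $\beta=\bs$, where the factor $e^{-\eps/t}$ might be replaced by a milder one. We do not determine the best weight for a given potential outside $\mathcal D$; by Proposition \ref{prop:plate} it can be smaller. Smoothness of $c$ and $\Om$ is used to build the packets, and \eqref{H} excludes interfaces that meet $\partial\Om$. Finally, Corollary \ref{cor}(ii) is only a lower bound for the cost $C_d(t)$. Its exact generic rate is likely to require a space-time version of \eqref{bvp}.

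\appendix
\section{Appendix: Well-posedness of the problem for the weight}

We prove Theorem \ref{th:bvp}. From \cite{CIL} we use the theorem on sums (Theorem 3.2) and two stability properties (Sections 4, 6 and 7): the upper semicontinuous envelope of a bounded supremum of subsolutions is a subsolution, and the viscosity inequalities pass to uniform limits at points where the limit is positive. The penalization in step b) is of the type used for oblique derivative problems, see \cite{Ba}. Step c) is Perron's method in a restricted class, in the spirit of \cite{BS}.

By \cite{FI}, there is $\eta\in C^\infty(\Ob)$ with $0<\eta\le1$ in $\Om$, $\eta=0$ on $\partial\Om$ and $\nabla\eta\ne0$ on $\Ob\setminus\om$. In particular $\partial_\nu\eta<0$ on $\partial\Om$.

\medskip\noindent\textbf{a) Values on the interface.} Let $u$ be as in (i). We show that $u\le\kappa$ on $\Lambda$. Let $x_0\in\Lambda$. By \eqref{H}, $x_0\in\partial B(z,R)$ for some ball $B(z,R)\subset\om$, and we may assume that its closure lies in $\Om$. Put $\rho:=|x-z|$. For $\eps>0$, large $A$ and $0<\delta<1/(3A)$, consider
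\[
\phi=g(\rho):=\kappa+\eps+\frac1A\log\Big(2+\frac{\rho-R}\delta\Big)\quad\text{on the shell }\ R-\delta\le\rho\le R+\frac1{3A}.
\]
This shell lies in $\Om$. On it, $g\ge\eps$, $g'\ge1$ and $g''=-Ag'^2$. Therefore
\[
\F[\phi]\le Cg'-C^{-1}Ag'^2+C\eps^{-1}g'^2<0
\]
for large $A$, uniformly in $\delta$. We have $\phi>u$ on the inner sphere, and also on the outer sphere if $\delta$ is small. If $u-\phi$ had a positive maximum $M$ on the shell, then $\phi+M$ would touch $u$ from above, while $\F[\phi+M]\le\F[\phi]<0$. Hence $u(x_0)\le\kappa+\eps+A^{-1}\log2$. We let $A\to\infty$ and then $\eps\to0$.

\medskip\noindent\textbf{b) Comparison.} Suppose that $\max(u-v)>\kappa$. By a), all maximum points lie in $O$. For $x,x'\in\Ob$, set
\[
\Psi(x,x'):=e^{-A(\eta(x)+\eta(x'))}\Big(\frac{c(x)^{-1}(x-x')\cdot(x-x')}\eps+\eps\Big).
\]
Since $\Om$ is smooth, $\mathbf n(x)\cdot(x-x')\ge-C|x-x'|^2$ for $x\in\partial\Om$ and $x'\in\Ob$. We can therefore fix $A$, independently of $\eps$, so that
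\begin{equation}\label{obl}
\partial_{\nu,x}\Psi>0\ \text{ if }x\in\partial\Om,\qquad\partial_{\nu,x'}\Psi>0\ \text{ if }x'\in\partial\Om .
\end{equation}
Let $(x,x')$ maximize $u(x)-v(x')-\Psi(x,x')$, and put $\delta:=|x-x'|+\eps$. By the usual penalization argument, along a sequence $\eps\to0$ we have $\delta^2/\eps\to0$, both points tend to a maximum point $\bar x$ of $u-v$, and $u(x)\to u(\bar x)$, $v(x')\to v(\bar x)$. Note that $u(\bar x)>v(\bar x)>0$.

The theorem on sums provides matrices $X,X'$ such that $(\nabla_x\Psi,X)$ is in the closed superjet of $u$ at $x$ and $(-\nabla_{x'}\Psi,X')$ is in the closed subjet of $v$ at $x'$, relative to $\Ob$. Differentiating $\Psi$ twice, we see that they can be chosen so that
\begin{equation}\label{sums}
Xa\cdot a-X'a'\cdot a'\le\frac C\eps\big(|a-a'|^2+\delta^2(|a|^2+|a'|^2)\big)\qquad\text{for all }a,a'\in\R^N .
\end{equation}
By \eqref{obl}, the boundary alternatives are excluded. So $\F\ge0$ on the first jet and $\F\le0$ on the second.

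Put $q:=c(x)^{1/2}\nabla_x\Psi$, $q':=-c(x')^{1/2}\nabla_{x'}\Psi$ and $\pi(q):=q/\sqrt{1+|q|^2}$. Both $1+|q|$ and $1+|q'|$ are comparable to $\delta/\eps$, and
\[
|\nabla_x\Psi+\nabla_{x'}\Psi|+|q-q'|\le C\delta^2/\eps .
\]
As $|\nabla\pi(q)|\le C/(1+|q|)$, it follows that $|\pi(q)-\pi(q')|\le C\delta$. Let $e$ realize the maximum in $\F$ for the first jet. We use \eqref{sums} with the two pairs
\[
(a,a')=\big(c(x)^{1/2}e,\ c(x')^{1/2}e\big),\qquad(a,a')=\big(c(x)^{1/2}\pi(q),\ c(x')^{1/2}\pi(q')\big).
\]
Both are bounded and satisfy $|a-a'|\le C\delta$. The terms containing Christoffel symbols at $x$ and at $x'$ differ by $O(\delta^2/\eps)$ as well. With $J(q):=1+|q|^2+(q\cdot e)^2$, the difference of the two viscosity inequalities gives
\[
0\le C\frac{\delta^2}\eps+\frac{J(q)}{u(x)}-\frac{J(q')}{v(x')} .
\]
We divide by $J(q')\ge1$ and note that $J(q)/J(q')\to1$. In the limit, $0\le1/u(\bar x)-1/v(\bar x)$, a contradiction. This proves (i), and the uniqueness in (ii).

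\medskip\noindent\textbf{c) The supremum of profiles.} Every profile is a subsolution, because a function that touches it from above at a point of $K_i$ also touches $\phi_i$ from above. The maximum of two profiles is a profile. Profiles can also be modified locally. Let $B$ be a ball and let $\phi$ be smooth, with
\begin{equation}\label{strict}
\phi>0\ \text{ and }\ \F[\phi]>0\ \text{ on }\overline B\cap\Ob,\qquad\partial_\nu\phi<0\ \text{ on }\overline B\cap\partial\Om .
\end{equation}
If $\ell$ is a profile and $\phi<\ell$ on $\partial B\cap\Ob$, then the function equal to $\max(\ell,\phi)$ in $B$ and to $\ell$ elsewhere is a profile.

For $\kappa>0$, let $\mathcal S_\kappa$ be the set of profiles with $\ell\le\kappa$ on $\ob$, and let $w_\kappa$ be their pointwise supremum. The set $\mathcal S_\kappa$ contains $\kappa/2+\eps\eta$ for small $\eps>0$. To bound $w_\kappa$, consider $v_0:=e^{2\lambda}-e^{\lambda\eta}$. For large $\lambda$, we have on $\Ob\setminus\om$
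\[
\F[v_0]\le e^{\lambda\eta}\big(C\lambda-\tfrac12\lambda^2|D\eta|^2+C\lambda^2e^{-\lambda}\big)<0,
\]
and $\partial_\nu v_0>0$ on $\partial\Om$. So $v_0$ is a supersolution, and $w_\kappa\le v_0+\kappa$ by (i).

The function $w_\kappa$ is positive and lower semicontinuous. We claim that it is a supersolution. Otherwise some $\phi_0$ touches it from below at $x_0\in O$, with $\F[\phi_0](x_0)>0$, and with $\partial_\nu\phi_0(x_0)<0$ if $x_0\in\partial\Om$. Take a small ball $B$ centered at $x_0$ whose closure does not meet $\ob$. For small $\eps>0$, the function $\phi:=\phi_0-|x-x_0|^4+\eps$ satisfies \eqref{strict}, and $\phi<w_\kappa$ on $\partial B\cap\Ob$. By compactness, the maximum $\ell$ of finitely many elements of $\mathcal S_\kappa$ exceeds $\phi$ on $\partial B\cap\Ob$. The local modification of $\ell$ by $\phi$ belongs to $\mathcal S_\kappa$ and exceeds $w_\kappa$ at $x_0$, which is absurd.

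\medskip\noindent\textbf{d) Passage to the limit.} The upper semicontinuous envelope $w_\kappa^*$ is a subsolution, and $w^*_\kappa\le\kappa$ on the relatively open set $\ob\setminus\Lambda$. By (i), $w_\kappa^*\le w_{\kappa'}+\kappa$ for all $\kappa'>0$. Hence $\ls:=\inf_{\kappa>0}w_\kappa$ satisfies
\begin{equation}\label{sand}
\ls\le w_\kappa\le w_\kappa^*\le\ls+\kappa .
\end{equation}
So $\ls$ is a uniform limit of lower semicontinuous functions and also of upper semicontinuous functions, and it is continuous. It vanishes on $\ob$, and it is a subsolution by stability.

It remains to see that $\ls(x_0)>0$ for $x_0\in O$. By \eqref{H}, the set $O\cap\partial\Om$ is compact. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $0$ near $\ob$ and to $1$ near $\{x_0\}\cup(O\cap\partial\Om)$. Then $\partial_\nu\chi=0$ on $\partial\Om$, and $\F[\eps\chi]\ge\eps^{-1}-C\eps$ where $\chi>0$. So $\eps\chi$ is a subsolution for a small $\eps>0$, and (i) gives $\eps\chi\le w_\kappa$ for all $\kappa$. Thus $\ls>0$ in $O$, and $\ls$ is a supersolution by stability. This proves (ii). Assertion (iii) follows from the first inequality in \eqref{sand}.\Fin

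\begin{thebibliography}{99}

\bibitem{AB} S. Alinhac and M. S. Baouendi, \emph{A non uniqueness result for operators of principal type}, Math. Z., 220 (1995), pp. 561--568.

\bibitem{Ba} G. Barles, \emph{Nonlinear Neumann boundary conditions for quasilinear degenerate elliptic equations and applications}, J. Differential Equations, 154 (1999), pp. 191--224.

\bibitem{BS} E. Bayraktar and M. S\^{\i}rbu, \emph{Stochastic Perron's method for Hamilton--Jacobi--Bellman equations}, SIAM J. Control Optim., 51 (2013), pp. 4274--4294.

\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc., 27 (1992), pp. 1--67.

\bibitem{DE1} J. Dard\'e and S. Ervedoza, \emph{On the reachable set for the one-dimensional heat equation}, SIAM J. Control Optim., 56 (2018), pp. 1692--1715.

\bibitem{DE2} J. Dard\'e and S. Ervedoza, \emph{On the cost of observability in small times for the one-dimensional heat equation}, Anal. PDE, 12 (2019), pp. 1455--1488.

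\bibitem{DZZ} T. Duyckaerts, X. Zhang and E. Zuazua, \emph{On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 25 (2008), pp. 1--41.

\bibitem{EZ} S. Ervedoza and E. Zuazua, \emph{Sharp observability estimates for heat equations}, Arch. Ration. Mech. Anal., 202 (2011), pp. 975--1017.

\bibitem{EI} L. C. Evans and H. Ishii, \emph{A PDE approach to some asymptotic problems concerning random differential equations with small noise intensities}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 2 (1985), pp. 1--20.

\bibitem{FCZ} E. Fern\'andez-Cara and E. Zuazua, \emph{The cost of approximate controllability for heat equations: the linear case}, Adv. Differential Equations, 5 (2000), pp. 465--514.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

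\bibitem{Ho1} L. H\"ormander, \emph{Linear Partial Differential Operators}, Springer, 1963.

\bibitem{Ho2} L. H\"ormander, \emph{Non-uniqueness for the Cauchy problem}, in Lecture Notes in Math. 459, Springer, 1975, pp. 36--72.

\bibitem{KX} I. Kukavica and Q. Xu, \emph{The sharp logarithmic loss in vanishing order for real planar Schr\"odinger equations}, arXiv:2611.33801, 2026.

\bibitem{LL} C. Laurent and M. L\'eautaud, \emph{Observability of the heat equation, geometric constants in control theory, and a conjecture of Luc Miller}, Anal. PDE, 14 (2021), pp. 355--423.

\bibitem{Me} V. Z. Meshkov, \emph{On the possible rate of decay at infinity of solutions of second order partial differential equations}, Math. USSR-Sb., 72 (1992), pp. 343--361.

\bibitem{Mi} L. Miller, \emph{Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time}, J. Differential Equations, 204 (2004), pp. 202--226.

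\bibitem{MS} A. M\"unch and D. A. Souza, \emph{Inverse problems for linear parabolic equations using mixed formulations - Part 1: Theoretical analysis}, arXiv:1508.07854, 2015.

\end{thebibliography}

\end{document}
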